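\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}

\begin{document}
\title{Optimal Storage over Unidirectional Ring Networks by Winding the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Lu, Guang and Fu on the minimum reconstructing bandwidth in a unidirectional ring network. The proof covers every finite field and all parameters for which the ring can hold the data. An optimal scheme is obtained by repeating the data periodically, winding the resulting tape around the ring, and adding the symbols that overlap. Every stored symbol is then a data symbol or a sum of two. One counting argument verifies the scheme, with no use of MDS codes, recursive constructions, duality or determinants. We also reprove that in any optimal linear scheme, the minimum repair bandwidth of a node equals the size of the data, provided that the remaining nodes have enough capacity to hold the data. Finally, we compare the construction with earlier ones.
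\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} cost of a distributed storage system depends both on what its nodes store and on what they must transmit. Dimakis \textit{et al.} \cite{Dimakis} related these quantities by cut-set bounds. Lu, Guang and Fu \cite{LGF}, \cite{LGF-ext} considered $n$ nodes of capacity $\alpha$ which lie on a directed ring and jointly store $M\leq n\alpha$ symbols. Their main theorem says that a user needs at least $kM-k(k-1)\alpha/2$ transmissions to recover the data, where $k=\lceil M/\alpha\rceil$, and that one scheme attains this value for all users. They also determined the repair bandwidth of such schemes.

The substantial part of the theorem is the existence of the scheme. It suffices to find an $M\times n\alpha$ matrix in which any $M$ cyclically adjacent columns are independent, a property called \emph{weakly MDS} in \cite{LGF}. Over a large field, \cite{LGF} takes a generator matrix of an MDS code. Over the binary field, it takes a block matrix built along the Euclidean algorithm, the ED-matrix.

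The closest other work is that of Hollmann and Tolhuizen \cite{HT} on bursts of erasures. They had already constructed weakly MDS matrices of all sizes over every finite field in three ways: by a recursion using dual codes, which gives the ED-matrix; by adjoining one column at a time; and from binomial coefficients. Vaddi and Rajan \cite{VR} constructed matrices with independent adjacent rows for index coding. More recently, a recursion with duality appears in \cite[Sec.~9.2]{Lifts}, where it is attributed to Pullagurla, and Hofer \cite{Hofer} treats related properties of Pascal matrices by Kronecker products.

In this paper, we replace these constructions by a single formula, equation (\ref{eq-wind}) below, and verify it by counting the nonzero data symbols. This proves the main theorem over all finite fields at once, without quoting any result. The lower bounds rest on the same cuts as in \cite{LGF}, \cite{LGF-ext}, and we only shorten their derivation. Our contribution is the construction and its verification.

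Section~\ref{sec-ex} shows the idea on a small ring. Section~\ref{sec-bounds} fixes the model and contains all the proofs. Section~\ref{sec-cons} discusses the construction and compares it with earlier ones, and Section~\ref{sec-conc} is the conclusion.

\section{A Motivating Example}\label{sec-ex}

Take $n=4$, $\alpha=2$ and $M=5$, the parameters of \cite[Example~1]{LGF}. The ring has eight storage cells, two in each node. Repeat the data $x_0,\ldots,x_4$ until twelve terms have been written, and wind these terms around the cells:
\[
\setlength{\arraycolsep}{3.5pt}
\begin{array}{l|cc|cc|cc|cc}
 &\multicolumn{2}{c|}{N_1}&\multicolumn{2}{c|}{N_2}&\multicolumn{2}{c|}{N_3}&\multicolumn{2}{c}{N_4}\\\hline
\text{first lap} &x_0&x_1&x_2&x_3&x_4&x_0&x_1&x_2\\
\text{second lap}&x_3&x_4&x_0&x_1& & & &
\end{array}
\]
Each cell stores the sum of its column. The user at $N_1$ is sent the contents of the first five cells,
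\[
x_0+x_3,\quad x_1+x_4,\quad x_2+x_0,\quad x_3+x_1,\quad x_4 .
\]
It reads $x_4$ and then finds $x_1,x_3,x_0,x_2$ by one subtraction each. One symbol passes from $N_3$ to $N_2$, three from $N_2$ to $N_1$, and five from $N_1$ to the user. The total is $9$, which is the minimum. Any other five adjacent cells determine the data as well, so the other users have the same cost. We shall see that this works for all parameters once the tape has the right length.

\section{Basic Model and the Bounds}\label{sec-bounds}

We first recall the model of \cite{LGF}, and then treat reconstruction and repair in turn.

\subsection{Basic Model}

Let $n,\alpha,M$ be positive integers with $n\alpha\geq M$, and put $k=\lceil M/\alpha\rceil$, so that $k\leq n$. The data is an arbitrary vector $X=[x_0,\ldots,x_{M-1}]$ over a finite field $\mathbb{F}_q$. A \emph{storage scheme} places $\alpha$ linear combinations of the data symbols in each of the nodes $N_1,\ldots,N_n$, in such a way that together they determine $X$.

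Node indices are read modulo $n$. The node $N_i$ has a link to $N_{i-1}$ and a link to its user $U_i$, and there are no other links. A node can transmit linear combinations of the symbols that it stores or has received. A symbol is counted once for each link that it crosses.

The \emph{reconstructing bandwidth} of a user is the number of symbols transmitted to let that user recover $X$. When a node fails, an empty node takes its place in the ring. The \emph{repair bandwidth} is the number of symbols transmitted to restore exactly the lost contents there.

\subsection{Reconstructing and Repair Bandwidths}

The following is \cite[Theorem~1]{LGF}, with no restriction on the field.

\begin{thm}\label{thm-main}
Let $n\alpha\geq M$ and $k=\lceil M/\alpha\rceil$, and let $\mathbb{F}_q$ be any finite field. In every storage scheme, every user has reconstructing bandwidth at least
\[
\sum_{i=0}^{k-1}(M-i\alpha)=kM-\frac{k(k-1)\alpha}{2}.
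\]
Some scheme over $\mathbb{F}_q$ attains this value for all users.
\end{thm}

The proof uses one definition and one lemma.

\begin{defn}\label{def-wind}
Let $L\geq M$ and $d=\gcd(L,M)$, and read the subscripts of $x$ modulo $M$. The \emph{tape} is the sequence of terms $x_v$, $0\leq v<L+M-d$. Put term number $v$ into cell $v\bmod L$, and let $c_j$ be the sum of the terms in cell $j$:
\begin{equation}\label{eq-wind}
c_j=\begin{cases}
x_j+x_{j+L}, & 0\leq j<M-d,\\
x_j, & M-d\leq j<L.
\end{cases}
\end{equation}
We call $[c_0,\ldots,c_{L-1}]$ the \emph{winding} of $X$ on $L$ cells.
\end{defn}

\begin{lemma}\label{lem-wind}
For $L\geq M$, any $M$ cyclically adjacent entries of the winding determine $X$.
\end{lemma}

\begin{IEEEproof}
First let $d=1$. By linearity, it is enough to show that $X=0$ if each of the cells $a,\ldots,a+M-1$ (modulo $L$) has sum zero, where $0\leq a<L$. Put
\[
S=\{j: 0\leq j<M,\ x_j\neq0\}.
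\]
Since $a+M-1<L+M-1$, the terms $x_a,\ldots,x_{a+M-1}$ are on the tape, one in each of these $M$ cells. They form a full period, so exactly $|S|$ of them are nonzero. Let $T$ be the set of the $|S|$ cells in which these nonzero terms lie.

A cell $j\in T$ has sum zero, so it must contain two nonzero terms. By (\ref{eq-wind}), this means that
\[
j<M-1,\qquad j\in S,\qquad (j+L)\bmod M\in S .
\]
In particular $T\subseteq S$, and hence $T=S$. Therefore $S$ omits $M-1$ and is closed under adding $L$ modulo $M$. As $d=1$, repeated addition of $L$ leads from any residue to $M-1$. So $S$ is empty.

For general $d$, fix $0\leq r<d$. Since $r+dt<M-d$ exactly when $t<M/d-1$, equation (\ref{eq-wind}) shows that $[c_{r+dt}]_{0\leq t<L/d}$ is the winding of $[x_{r+dt}]_{0\leq t<M/d}$ on $L/d$ cells. Any $M$ cyclically adjacent cells contain $M/d$ cyclically adjacent entries of this smaller winding. By the coprime case, they determine every $x_{r+dt}$.
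\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm-main}]
For the lower bound, number the nodes so that the user is $U_1$. Let $\beta_0$ be the number of symbols sent from $N_1$ to $U_1$, and for $1\leq i<k$ let $\beta_i$ be the number sent from $N_{i+1}$ to $N_i$. For $0\leq i<k$, the set $\{U_1,N_1,\ldots,N_i\}$ stores $i\alpha$ symbols and receives only $\beta_i$ symbols from outside. These must distinguish the $q^M$ values of $X$, so
\begin{equation}\label{eq-cut}
\beta_i\geq M-i\alpha .
\end{equation}
Summing over $i$ gives the bound.

To attain it, wind $X$ on $L=n\alpha$ cells, and give the first $\alpha$ cells to $N_1$, the next $\alpha$ to $N_2$, and so on. For any user $U_s$, forward to $U_s$ the contents of the $M$ cyclically adjacent cells that begin with the first cell of $N_s$. They determine $X$ by Lemma~\ref{lem-wind}. The node $N_{s+i}$ sends exactly $M-i\alpha$ symbols for $0\leq i<k$, and no other node sends anything.
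\end{IEEEproof}

The main theorem is now proved. As in \cite{LGF}, a scheme that attains the bound for all users is called an \emph{optimal reconstructing distributed storage scheme} (ORDSS).

For completeness, we also derive the repair results \cite[Theorems~4 and~5]{LGF}, by a condensed form of the argument in \cite{LGF-ext}. They require $n>k$, that is, $(n-1)\alpha\geq M$. Indeed, if a node can be repaired, then the other $n-1$ nodes determine $X$.

\begin{thm}\label{thm-repair}
In any (linear) ORDSS with $n>k$, the minimum repair bandwidth of every node is exactly $M$.
\end{thm}

\begin{IEEEproof}
Regard symbols as linear forms in $X$. Let $r_i$ be the rank of the symbols in $N_1,\ldots,N_i$, with $r_0=0$. An optimal reconstruction for $U_1$ has equality in (\ref{eq-cut}) and uses only the $k$ links counted there. For $i<k$ we have $r_i+\beta_i\geq M$, so $r_i=i\alpha$. Since nothing is sent to $N_k$, we also have $r_k=M$. The same ranks occur if we start from any other node.

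Suppose that $N_1$ fails. For $1\leq i\leq k$, let $\eta_i$ be the number of symbols that $N_{i+1}$ sends along the ring during a repair. Together with the $(i-1)\alpha$ symbols in $N_2,\ldots,N_i$, they determine the original contents of $N_1,\ldots,N_i$. Hence
\[
\eta_i\geq r_i-(i-1)\alpha=r_i-r_{i-1},
\]
and the sum of the $\eta_i$ is at least $r_k=M$.

Conversely, the symbols in $N_2,\ldots,N_k$ are independent, and some $\gamma=M-(k-1)\alpha$ symbols of $N_{k+1}$ complete them to a basis. Expand each of the $\alpha$ lost symbols in this basis. Let $N_{k+1}$ send its $\gamma$ basis symbols. For $i=k,\ldots,2$, let $N_i$ send the $\alpha$ partial sums made of the terms that come from $N_i,\ldots,N_{k+1}$. The new node receives the lost symbols, or the whole basis if $k=1$. The bandwidth is $\gamma+(k-1)\alpha=M$.
\end{IEEEproof}

\section{The Winding Construction of ORDSSes}\label{sec-cons}

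In matrix terms, the scheme stores $XG$, where the $M\times L$ matrix $G$ has ones in the positions
\[
(v\bmod M,\ v\bmod L),\qquad 0\leq v<L+M-d,
\]
and zeros elsewhere. Thus $G$ consists of a single diagonal, continued cyclically in both rows and columns. Lemma~\ref{lem-wind} says that $G$ is weakly MDS over every field. The next example has $d>1$.

\begin{eg}
Let $(n,\alpha,M)=(5,2,6)$, so that $L=10$, $d=2$ and $k=3$. The tape has $14$ terms, and the nodes store
\[
\begin{array}{c|c|c|c|c}
N_1&N_2&N_3&N_4&N_5\\\hline
x_0+x_4&x_2+x_0&x_4&x_0&x_2\\
x_1+x_5&x_3+x_1&x_5&x_1&x_3
\end{array}
\]
The two rows are the windings of $[x_0,x_2,x_4]$ and $[x_1,x_3,x_5]$ on five cells. Every user recovers $X$ with bandwidth $6+4+2=12$. If $N_1$ fails, then $N_4$ sends $x_0,x_1$, the node $N_3$ sends $x_0+x_4,x_1+x_5$, and $N_2$ forwards these two sums. The repair bandwidth is $6$.
\end{eg}

Some ingredients of the construction are familiar from other subjects. The length $L+M-d$ is the one in the periodicity theorem of Fine and Wilf \cite{FW}. Splitting into classes modulo $d$, and running through the residues modulo $M$ in steps of $L$, are standard steps in proofs of that theorem. The pattern of $G$ was suggested by the staircase of the north-west corner rule for transportation problems, with its columns selected as in systematic sampling \cite{Madow}. The number $L+M-d$ is also the least support size of a doubly stochastic $M\times L$ array \cite{Loukaki}, \cite{EL}. None of these results is used in the proofs above.

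We now compare the proofs of Theorem~\ref{thm-main}. The proof in \cite{LGF} uses an information flow graph, a min-cut lemma from \cite{Dimakis}, a rank characterization of ORDSSes proved in an appendix of \cite{LGF-ext}, and the existence of MDS codes. Counting symbols and forwarding them make the first three unnecessary. The last forces $q\geq L-M+1$ when $M\geq2$, as noted in \cite{LGF}, so small fields need a second construction.

The shortest earlier argument that we know for all fields is \cite[Sec.~2]{HT}. It first shows that the weakly MDS property passes to dual codes. It then gives two operations that enlarge a weakly MDS matrix, and combines them in an induction that follows the Euclidean algorithm. The closed formula in \cite[Sec.~4]{HT} needs congruences for binomial coefficients and two inductive lemmas on invertibility. Lemma~\ref{lem-wind} takes the place of either argument. Apart from linearity, the only algebraic fact it uses is that a zero sum cannot have exactly one nonzero term. We do not reprove that the ED-matrix itself is weakly MDS, since that statement, which is \cite[Theorem~2.6]{HT}, is no longer needed.

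The resulting scheme is also easy to use. Encoding takes $M-d$ additions and no multiplications, and no stored symbol involves more than two data symbols. By contrast, for $L=M+1$ the ED-matrix stores the sum of all $M$ data symbols. The ED-matrix has the advantage of being systematic, which $G$ in general is not. Multiplying $G$ on the left by the inverse of its first $M$ columns gives a systematic ORDSS, but may increase the column weights.

\section{Conclusion}\label{sec-conc}

For $n\alpha\geq M$ and any finite field, winding $n\alpha+M-\gcd(n\alpha,M)$ terms of the periodically repeated data around a unidirectional ring gives every user the minimum reconstructing bandwidth. This yields a short, self-contained proof of the theorem of Lu, Guang and Fu. When $(n-1)\alpha\geq M$, the same scheme repairs any single node with bandwidth $M$, the least possible for a linear ORDSS.

\end{document}
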